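# Bounds on the Limiting Hazard Ratio in the Two-Sample Cox Model with Interval-Censored Data and Non-Proportional Hazards

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask what the spline-based maximum likelihood estimator for the Cox model estimates when two groups are compared using interval-censored data and their hazard ratio varies between $r_-$ and $r_+$. The hazards are assumed bounded, and the examinations are independent of the event time within each group. The examination schedules of the two groups must overlap but may differ. Under right censoring, the limiting hazard ratio lies in $[r_-,r_+]$. We show that this fails under interval censoring, and we bound the failure. With at most two examinations per subject, the limit lies in $[r_-/2,\,2r_+]$. The factor 2 cannot be improved, even for smooth and separated examination times and equal allocation. Thus, with two examinations, a treatment that multiplies the hazard by at least 1.9 at all times can appear protective in large samples, but one that multiplies it by at least 2.1 cannot. With any number of examinations, the limit lies in $[r_-/4,\,4r_+]$. No factor is needed for Poisson examinations, even with group-specific intensities. The results also apply to the fully semiparametric estimator.

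*Key words:* B-spline, examination process, interval censoring, model misspecification, profile likelihood, sign reversal

## 1. Introduction

When an event can be detected only at examinations, its time is known only to lie between two of them. Treatment groups are often compared by fitting the Cox model to such data and reporting one hazard ratio. Likelihood methods for this purpose were developed by Finkelstein (1986), Huang (1996) and Huang & Wellner (1997). Zhang *et al.* (2010) modelled the log baseline cumulative hazard by a monotone B-spline and established efficiency for data with two examinations. Zeng *et al.* (2016) treated arbitrary numbers of examinations. All of this theory assumes that the regression model is correct.

The conditions of Zhang *et al.* (2010) allow the distribution of the examination times to depend on the covariate. In their two-group application, the sign of the estimated coefficient is read as the direction of the treatment effect. It is natural to ask whether this reading remains valid when the hazards are not proportional. If treatment raises the hazard at all times, must the estimated hazard ratio eventually exceed one? If not, how far can it fall below the smallest true hazard ratio?

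For right-censored data the answer is classical. The Cox estimator converges to a root of $\int w(t)\{\lambda_1(t)-e^\theta\lambda_0(t)\}\,dt=0$, where $\lambda_0,\lambda_1$ are the two hazards and $w\ge0$ depends on $\theta$ and on the censoring (Struthers & Kalbfleisch, 1986; see also Lin & Wei, 1989; Xu & O'Quigley, 2000). The limit therefore lies within the range of the true hazard ratio, however the independent censoring differs between groups. Recent studies of the Cox limit under misspecification include Fay *et al.* (2026) and Akhmedov (2026). For interval-censored data, the closest work known to us is that of Fay & Shih (2012). They studied logrank tests when examination times depend on treatment, with emphasis on the type I error. We know of no earlier bound on the limit of the interval-censored estimator for general examination schedules.

In this article, we show that the limit can leave the range of the true hazard ratio and can have the wrong direction. The mechanism resembles the negative weighting of two-way fixed effects estimators (de Chaisemartin & D'Haultfœuille, 2020). Here, however, the distortion is bounded by an absolute constant. For a two-group comparison it is at most a factor of 2 with two examinations, which is sharp, and at most a factor of 4 in general. These constants do not depend on the hazards, the allocation or the schedules. We also give a condition on the schedules, covering independently missed visits and, by approximation, Poisson visits, under which no factor is needed.

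Section 2 sets out the model, and section 3 describes the estimators and their population criterion. The main results are in section 4. Section 5 constructs a design that approaches the factor 2, and section 6 discusses the scope of the results. Proofs are in the Appendices.

## 2. Model and likelihood

Let $Z\in\{0,1\}$ denote the group, with $\pi_z=P(Z=z)>0$. Given $Z=z$, the event time $T$ has hazard $\lambda_z$, cumulative hazard $H_z$ and survival function $S_z=e^{-H_z}$. A subject is examined at $0<U_1<\cdots<U_J\le\tau$, where $\tau<\infty$ is fixed and $J\ge0$ may be random. Put $U_0=0$ and $U_{J+1}=\infty$, and let $(U,V]$ be the interval $(U_{j-1},U_j]$ that contains $T$. We observe $n$ independent copies of $X=(U,V,Z)$. Current status data have $J=1$, and case 2 data have $J=2$.

The working model assigns to group $z$ the survival function
$$Q_z(t)=\exp\{-e^{\theta z}\Lambda(t)\},\qquad Q_z(\infty)=0 .$$
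Here $\theta\in\Theta$, and $\Lambda$ belongs to the class $\mathcal L$ of non-decreasing functions from $[0,\tau]$ to $[0,\infty]$ with $\Lambda(0)=0$. The log-likelihood of one observation is
$$l(\theta,\Lambda;X)=\log\{Q_Z(U)-Q_Z(V)\}\le0. \tag{1}$$
We do not assume that the working model is correct.

For fixed $\theta$, the function (1) is concave in $\Lambda$. It is also jointly concave in $(\theta,\log\Lambda)$. This follows because $\log\{F(y)-F(x)\}$ is concave on $x<y$ whenever the distribution function $F$ has a log-concave density (Pratt, 1981), as does $F(x)=1-\exp(-e^x)$.

## 3. Spline-based estimation and its population criterion

Write $\mathbb P_n$ for the empirical measure. The estimator of Zhang *et al.* (2010) maximizes $\mathbb P_nl$ over $\theta\in\Theta$ and over those $\Lambda$ whose logarithm is a B-spline expansion with non-decreasing coefficients. We allow any fixed spline order of at least two, on any subinterval of $[0,\tau]$ that contains the observed examination times. The knots may depend on the data, provided that their largest spacing tends to zero in probability. The fully semiparametric estimator maximizes over $\Theta\times\mathcal L$. We write $\hat\theta_n$ for either estimator, and we require only that the supremum of $\mathbb P_nl$ be attained up to $o_p(1)$.

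Define
$$\mathbb M(\theta,\Lambda)=El(\theta,\Lambda;X),\qquad m(\theta)=\sup_{\Lambda\in\mathcal L}\mathbb M(\theta,\Lambda),$$
and let $\Theta^*$ be the set of maximizers of $m$ over $\Theta$. The profile $m$ is concave.

Suppose that the examinations are independent of $T$ given $Z$. Let $E_z$ denote expectation given $Z=z$, and let $\Delta_j$ denote an increment over $(U_{j-1},U_j]$. Conditioning on the examinations gives
$$\mathbb M(\theta,\Lambda)=\sum_{z=0}^1\pi_zE_z\sum_{j=1}^J f_z(e^{\theta z}\Delta_j\Lambda;\,U_{j-1},U_j), \tag{2}$$
where $f_z(x;u,v)=\{S_z(u)-S_z(v)\}\log(1-e^{-x})-S_z(v)x$. With $y=H_z(v)-H_z(u)$, its derivative in $x$ is
$$f_z'(x;u,v)=S_z(u)\frac{e^{-x}-e^{-y}}{1-e^{-x}}=w\Big(\frac yx-1\Big),\qquad
w=S_z(u)\frac{\int_0^1e^{-(1-t)x}e^{-ty}\,dt}{\int_0^1e^{-(1-t)x}\,dt}. \tag{3}$$
For $y>0$ we have $S_z(v)<w<S_z(u)$. Hence the weights $w$ decrease along each subject's successive intervals, whatever the fitted parameters may be.

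## 4. Asymptotic properties

We use the following conditions throughout.

- (C1) The hazards $\lambda_0,\lambda_1$ are positive and bounded on $(0,\tau]$, and $r_-\le\lambda_1/\lambda_0\le r_+$ there, where $0<r_-\le r_+<\infty$.
- (C2) Given $Z$, the examination process is independent of $T$, and $EJ<\infty$. Its law may depend on $Z$.
- (C3) The measures $\mu_z(D)=E_z\#\{1\le j\le J:U_j\in D\}$, $z=0,1$, are not mutually singular.
- (C4) $\Theta$ is a compact interval containing $[\log(r_-/4),\log(4r_+)]$.

Condition (C3) says that the two schedules overlap. No smoothness or separation of the examination times is required.

**Proposition 1**

*Under* (C1)–(C4), *$\Theta^*$ is non-empty and the distance from $\hat\theta_n$ to $\Theta^*$ tends to zero in probability. If the laws of $U_1$ on $(0,\tau]$ in the two groups are not mutually singular, then $\Theta^*$ is a single point.*

This is a consistency statement of the type due to Wald (1949). The main result locates $\Theta^*$.

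**Theorem 1**

*Suppose that* (C1)–(C4) *hold. Let $\kappa=1$ if $J\le1$ almost surely, $\kappa=2$ if $J\le2$ almost surely, and $\kappa=4$ otherwise. Then every $\theta^*\in\Theta^*$ satisfies*
$$r_-/\kappa\le e^{\theta^*}\le\kappa\,r_+ .$$

The case $\kappa=1$ is elementary and is included for comparison. For case 2 data, the theorem shows that the estimated direction is asymptotically correct if $r_->2$ or $r_+<1/2$. The next result shows that these thresholds are exact.

**Theorem 2**

*Let $r>0$, $1<\kappa<2$ and $\varepsilon>0$. There is a model satisfying* (C1)–(C3) *with $r_-=r$, $\pi_0=\pi_1=1/2$ and $J=2$, in which*

*(i) the hazards are infinitely differentiable;*

*(ii) $U_1$ and $U_2-U_1$ are bounded away from zero;*

*(iii) the densities of $(U_1,U_2)$ in the two groups are infinitely differentiable, have the same support, and have a ratio bounded away from zero and infinity;*

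*(iv) for every $\Theta$ satisfying* (C4), *$\Theta^*=\{\theta^*\}$ with $|\theta^*-\log(r/\kappa)|<\varepsilon$.*

Exchanging the groups shows that the upper bound $2r_+$ is also sharp. Properties (i)–(iii) give the smoothness, separation and overlap required by Zhang *et al.* (2010), so those conditions offer no protection. Taking $r=1.9$ and $\kappa=1.95$, with $\varepsilon$ small, gives a treatment that raises the hazard by at least 90 per cent at all times and has a negative limiting coefficient. The two fitted survival curves are then in the wrong order.

We next describe schedules for which no factor is needed. If the examinations are confined to a grid $0<t_1<\cdots<t_N\le\tau$, put $t_0=0$. Let $G_z(i,j)$ be the probability, in group $z$, that $t_i$ and $t_j$ are consecutive members of $U_0,\dots,U_J$.

**Theorem 3**

*Suppose that* (C1)–(C4) *and one of the following conditions hold.*

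*(a) The examinations are confined to a finite grid. For $z=0,1$, the probabilities $G_z(i,j)$, $0\le i<j\le N$, are all positive and satisfy*
$$G_z(i,k)G_z(j,l)\le\min\{G_z(i,j)G_z(k,l),\ G_z(i,l)G_z(j,k)\},\qquad i<j<k<l. \tag{4}$$

*(b) In each group, the examinations are the points of a Poisson process with positive integrable intensity on $(0,\tau]$, stopped at an independent dropout time $C$ with $P(C>t\mid Z=z)>0$ for all $t<\tau$. The intensity and the dropout law may depend on the group.*

*Then $\Theta^*=\{\theta^*\}$ and $r_-\le e^{\theta^*}\le r_+$.*

Inequality (4) is a multiplicative form of the condition of Kalmanson (1975). It holds when scheduled visits are attended independently, with probabilities $p_i\in(0,1)$, until an independent dropout time. Indeed, with $p_0=1$ and the group index suppressed,
$$G(i,j)=p_ip_jP(C\ge t_j)\prod_{i<h<j}(1-p_h). \tag{5}$$
This gives $G(i,k)G(j,l)=G(i,l)G(j,k)\le G(i,j)G(k,l)$. Condition (b) includes the examination scheme used in the simulations of Zhang *et al.* (2010).

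Finally, a reversal of sign requires the schedules to differ. The following observation amounts to computing the population value of the score statistic of Finkelstein (1986).

**Proposition 2**

*Suppose that* (C1)–(C4) *hold and that the examination process has the same law in both groups. Then $r_->1$ implies $\Theta^*\subset(0,\infty)$, and $r_+<1$ implies $\Theta^*\subset(-\infty,0)$.*

## 5. An extremal design

This section gives the core of the construction for theorem 2. Take three times $t_1<t_2<t_3$. In group 0, some subjects are examined at $t_1$, and the others at $t_2$ and $t_3$. In group 1, some are examined at $t_2$, and the others at $t_1$ and $t_3$.

Among the intervals observed in group 0 are $(0,t_1]$ and $(t_2,t_3]$. Among those in group 1 are $(0,t_2]$ and $(t_1,t_3]$. In each pair, the difference of the two increments of $\Lambda$ is
$$\Lambda(t_1)-\{\Lambda(t_3)-\Lambda(t_2)\}.$$
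The likelihood compares the groups partly through this contrast, in which a late excess hazard has a negative sign.

To make this exact, fix $r>0$ and $1<\kappa<2$, and put $\rho=r/\kappa$. For a scale $\nu>0$, set $\Lambda(t_i)=\nu s_i$, $H_0(t_i)=\nu A_i$ and $H_1(t_i)=\nu\rho B_i$, with the values in Table 1.

Table 1. *Fitted and true cumulative hazards, after scaling*

| $i$ | $s_i$ | $A_i$ | $B_i$ |
|---|---|---|---|
| 1 | $1$ | $1+\delta$ | $\kappa A_1$ |
| 2 | $\kappa A_2+\delta$ | $1+2\delta$ | $\kappa A_2$ |
| 3 | $s_2+\delta$ | $A_2+\delta^2$ | $B_1+\beta(s_3-1)$ |

As $\delta\to0$, we have $s_3-A_3\to\kappa-1\in(0,1)$. We can therefore fix $\delta>0$ such that
$$0<s_3-A_3<1-\delta,\qquad \delta<A_2/s_2. \tag{6}$$
For $\beta>B_1$, we have $B_3-B_1>\kappa(s_3-1)>\kappa(A_3-A_1)$. Hence $H_1-rH_0$ vanishes at $t_1$ and $t_2$ and is positive at $t_3$.

Let $e^z_{ij}$ be the derivative (3) for group $z$ and interval $(t_i,t_j]$, evaluated at $(\log\rho,\Lambda)$, with $t_0=0$. As $\nu\to0$, uniformly for $\beta$ in compact subsets of $(B_1,\infty)$,
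$$e^0_{ij}\to\frac{A_j-A_i}{s_j-s_i}-1,\qquad e^1_{ij}\to\frac{B_j-B_i}{s_j-s_i}-1,$$
where $s_0=A_0=B_0=0$.

Give the four examination patterns, in the order listed above, unnormalized masses $p$, $1$, $q/\rho$ and $q'/\rho$. The derivatives of $\mathbb M$ with respect to the three increments of $\Lambda$ vanish when
$$e^0_{23}+q'e^1_{13}=0,\qquad e^0_{02}+qe^1_{02}+q'e^1_{13}=0,\qquad pe^0_{01}+e^0_{02}+qe^1_{02}+q'e^1_{01}=0 .$$
The solution is
$$q'=-\frac{e^0_{23}}{e^1_{13}},\qquad q=\frac{e^0_{23}-e^0_{02}}{e^1_{02}},\qquad p=\frac{q'(e^1_{13}-e^1_{01})}{e^0_{01}} .$$
By (6), all three masses have positive limits as $\nu\to0$.

Given these equations, the derivative in $\theta$ vanishes exactly when the group 0 part of $\mathbb M$ is stationary under rescaling of $\Lambda$. This condition is
$$pe^0_{01}s_1+e^0_{02}s_2+e^0_{23}(s_3-s_2)=0. \tag{7}$$
As $\nu\to0$, the left side of (7) tends to
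$$(1-\delta)\frac{\beta-B_1}{\beta-1}-(s_3-A_3).$$
By (6), this increasing function of $\beta$ changes sign at some $\beta_0>B_1$. For every sufficiently small $\nu$, the intermediate value theorem then gives a solution of (7) near $\beta_0$, with positive masses. The point $(\log\rho,\Lambda)$ is stationary, and joint concavity makes it a global maximizer. Thus the fitted hazard ratio is exactly $r/\kappa$.

For example, with $\kappa=3/2$ and $\delta=1/10$, the values in the limit $\nu\to0$ are $\beta_0=139/22$, $p=7.9$, $q=10.1$ and $q'=11/65$.

## 6. Concluding remarks

With interval-censored data, the two-sample Cox coefficient cannot in general be read as an average of the time-varying log hazard ratio. It stays within the range of that function under the schedules of theorem 3. A common schedule preserves its sign. Under arbitrary overlapping schedules, it can leave the range by at most $\log2$ with two examinations, and by at most $\log4$ in general. Since these statements concern the population maximizer, they are unaffected by the choice between a spline and a step function for the baseline.

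We have not determined the best constant when three or more examinations are allowed. Theorems 1 and 2 place it between 2 and 4. The design in section 5 is deliberately extreme: as $\kappa$ approaches 2, it needs an increasingly large hazard ratio on one interval. It establishes the worst case and does not measure the distortion in a typical trial. Finally, our proofs use a single binary covariate and do not cover regression adjustment for further covariates.

## Appendices

### Appendix A: Proofs

The letter $K$ denotes a finite constant whose value may change. Two deterministic lemmas used here are proved in appendix B.

*Proof of proposition 1.* Let $\Lambda^\dagger(t)=1+t$ for $t>0$. Since the hazards are bounded,
$$E\log^+\{1/(V-U)\}\le K\,E\sum_{j\le J}(U_j-U_{j-1})\log^+\{1/(U_j-U_{j-1})\}\le K\,EJ. \tag{8}$$
Hence $\mathbb M(\theta,\Lambda^\dagger)$, and therefore $m(\theta)$, is finite.

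We first bound the empirical criterion from above. Put $l_N=\max(l,-N)$. Monotone functions with values in $[0,1]$ have finite bracketing numbers for every probability measure (van der Vaart & Wellner, 1996, theorem 2.7.5). As $l_N$ is a Lipschitz function of $Q_Z(U)$ and $Q_Z(V)$, the class of these functions is Glivenko–Cantelli for each $N$.

For non-empty closed $F\subset\Theta$, the numbers $\sup_{F\times\mathcal L}El_N$ decrease to a limit $c_F\ge\sup_Fm$. Choose near-maximizers for each $N$ and, by Helly's theorem, a subsequence of them converging pointwise to $(\theta,\Lambda)$. Dominated convergence gives $El_N(\theta,\Lambda;X)\ge c_F$ for each fixed $N$. Monotone convergence then gives $\mathbb M(\theta,\Lambda)\ge c_F$. Thus $\mathbb M$ attains its supremum on $F\times\mathcal L$, and
$$\sup_{F\times\mathcal L}\mathbb P_nl\le\max_Fm+o_p(1). \tag{9}$$

Next, $m(\theta)$ can be approached by functions $\tilde\Lambda$ whose logarithm on $(0,\tau]$ extends to a function $\tilde\phi\in C^1[0,\tau]$ with $\tilde\phi'>0$. To see this, start with $\Lambda$ such that $\mathbb M(\theta,\Lambda)$ is finite, so that $E\Lambda(U)<\infty$. By concavity, replacing it by $(1-\epsilon)\Lambda+\epsilon\Lambda^\dagger$ lowers $\mathbb M$ by at most $O(\epsilon)$. Within this mixture, first truncate $\Lambda$. Then approximate the truncated function pointwise on $(0,\tau]$ by uniformly bounded, non-negative, non-decreasing $C^1$ functions. These can be obtained by interpolating on increasing finite sets that exhaust its discontinuities and a dense sequence. Dominated convergence applies in both steps, by (8).

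For such $\tilde\Lambda$, take the spline whose coefficients are the values of $\tilde\phi$ at the knot averages. Its coefficients are ordered. Its values are local convex combinations of values of $\tilde\phi$, and its derivative is a local convex combination of difference quotients of $\tilde\phi$. Both therefore converge uniformly as the knot spacing tends to zero. The corresponding log-likelihood converges to $l(\theta,\tilde\Lambda;X)$ uniformly over the observations.

By the law of large numbers, the maximized value of $\mathbb P_nl$ is thus at least $\max_\Theta m-o_p(1)$ for either estimator. Applying (9) to the set of points at distance at least $\epsilon$ from $\Theta^*$ proves the convergence.

Finally, the midpoint of two maximizers, in the coordinates $(\theta,\log\Lambda)$, is a maximizer. The contribution of the event $T\le U_1$ is $\log\{1-\exp(-e^x)\}$, with $x=\theta z+\log\Lambda(U_1)$, and it is strictly concave in $x$. The two maximizers therefore give the same $x$ almost surely in each group. If the laws of $U_1$ are not mutually singular, they have the same $\theta$. ∎

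*Proof of theorem 1.* Let $(\theta,\Lambda)$ maximize $\mathbb M$, and suppose that $\rho=e^\theta<r_-/\kappa$. Given the examinations, every interval contains $T$ with positive probability, and the last one does so with probability at least $S_z(\tau)>0$. Since $\mathbb M(\theta,\Lambda)$ is finite, it follows that $E\Lambda(U_J)<\infty$ and that almost surely $\Delta_j\Lambda>0$ for all $j\le J$.

On the interval where $\Lambda$ is finite, apply lemma 1 with
$$s=\Lambda,\qquad A=H_0,\qquad B=H_1/\rho,\qquad \kappa'=r_-/\rho>\kappa .$$
This gives a decomposition $\Lambda=\xi+\eta$. Define
$$\Lambda_\epsilon=\Lambda-\epsilon\xi,\qquad e^{\theta_\epsilon}=\rho/(1-\epsilon),$$
with $\Lambda_\epsilon=\infty$ where $\Lambda=\infty$. By part (i) of the lemma, for small $\epsilon>0$ every increment of $\Lambda_\epsilon$ is at least half that of $\Lambda$, and $\Lambda_\epsilon\le K(1+\Lambda)$. Hence $(\theta_\epsilon,\Lambda_\epsilon)\in\Theta\times\mathcal L$, and $\mathbb M$ is finite there.

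The fitted cumulative hazards in the two groups become
$$\Lambda-\epsilon\xi\qquad\text{and}\qquad\rho\Big(\Lambda+\frac{\epsilon}{1-\epsilon}\eta\Big).$$
Each moves along a straight line, and $f_z$ is concave. The difference quotients in (2), taken with respect to $\epsilon$ in group 0 and $\epsilon/(1-\epsilon)$ in group 1, therefore increase as $\epsilon\downarrow0$. They are integrable for small $\epsilon$. Monotone convergence and (3) show that the right derivative of $\mathbb M(\theta_\epsilon,\Lambda_\epsilon)$ at zero is
$$\pi_0E_0\sum_{j\le J}w_j(1-\alpha_j)\Delta_j\xi+\rho\,\pi_1E_1\sum_{j\le J}w_j(\beta_j-1)\Delta_j\eta .$$
Here $\alpha_j=\Delta_jA/\Delta_js$, $\beta_j=\Delta_jB/\Delta_js$, and $w_j$ is the weight in (3) for the subject's $j$th interval.

Put $w_{J+1}=0$. In the notation of lemma 1, summation by parts turns the derivative into
$$\pi_0E_0\sum_{j\le J}(w_j-w_{j+1})D^0_j+\rho\,\pi_1E_1\sum_{j\le J}(w_j-w_{j+1})D^1_j .$$
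We have $w_j>w_{j+1}$ by (3), and $D_j^z\ge0$ by part (ii) of the lemma. The derivative cannot be positive at a maximizer. Hence all the $D^z_j$ vanish almost surely in group $z$.

By part (iii), $B>\Lambda$ holds $\mu_0$-almost everywhere and $B\le\Lambda$ holds $\mu_1$-almost everywhere. This contradicts (C3) and proves the lower bound. The upper bound follows on exchanging the groups, which replaces $(\theta,\Lambda)$ by $(-\theta,e^\theta\Lambda)$. ∎

*Proof of theorem 2.* Start from the design in section 5, and take $t_j=j$ for $1\le j\le9$ and $\tau=10$. We first arrange that $J=2$ and that the groups have equal size.

In group 0, replace the single examination at $t_1$ by the pair $(t_1,t_4)$, and add the pattern $(t_5,t_6)$. In group 1, replace the single examination at $t_2$ by $(t_2,t_7)$, and add the pattern $(t_8,t_9)$. Choose positive masses for the added patterns so that the two groups have equal total mass, and normalize.

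On each of $(t_3,t_4],\dots,(t_8,t_9]$, let $H_0$ increase by a constant $d$ and $H_1$ by $rd$. Define $\Lambda(t_4),\dots,\Lambda(t_9)$ so that the six new observation intervals are fitted exactly, that is, $x=y$ in (3). The differences $\Lambda-H_0$ at $t_4,t_5,t_6$, and $\Lambda-H_1/\rho$ at $t_7,t_8,t_9$, do not depend on $d$. Also $H_1/\rho\ge H_0$. Hence $\Lambda$ is strictly increasing when $d$ is large.

The new intervals have $f_z'=0$, so $(\log\rho,\Lambda)$ is still stationary and is a global maximizer. Denote the criterion and profile of this design by $\mathbb M_0$ and $m_0$. Both groups have first examinations at $t_1$. Taking $\varepsilon<\log2$ without loss of generality, proposition 1 therefore gives
$$m_0(\log\rho\pm\varepsilon)<m_0(\log\rho). \tag{10}$$

Extend $H_0$ to an infinitely differentiable function on $[0,\tau]$ with positive derivative. Extend $H_1-rH_0$ to an infinitely differentiable non-decreasing function that vanishes on $[0,t_2]$. Then (i) and (C1) hold with $r_-=r$.

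It remains to smooth the examination times. Let $g$ be an infinitely differentiable density that is positive exactly on $\{u>1/2,\ v<10,\ v-u>1/4\}$. Let $W,W'$ be independent, with a common infinitely differentiable density supported on $[-1,1]$. For $0<\sigma<1/4$, draw the examinations from $g$ with probability $\sigma$. Otherwise draw $(t_i,t_j)$ from the discrete design and use $(t_i+\sigma W,t_j+\sigma W')$. This design has properties (ii) and (iii). Denote its criterion and profile by $\mathbb M_\sigma$ and $m_\sigma$.

As $l\le0$, we obtain an upper bound for $\mathbb M_\sigma$ by discarding the component $g$ and lowering the true probability of each interval to $1-o(1)$ times its unperturbed value. Jensen's inequality and concavity in $\Lambda$ then give, for every $\theta$ and $\Lambda'\in\mathcal L$,
$$\mathbb M_\sigma(\theta,\Lambda')\le\{1-o(1)\}\,\mathbb M_0(\theta,\bar\Lambda'),\qquad\bar\Lambda'(t_j)=E\Lambda'(t_j+\sigma W).$$
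The $o(1)$ term depends only on $\sigma$. Thus $\limsup_{\sigma\to0}m_\sigma(\theta)\le m_0(\theta)$.

Conversely, a continuous strictly increasing extension of the discrete maximizer $\Lambda$ gives $\liminf_{\sigma\to0}m_\sigma(\log\rho)\ge m_0(\log\rho)$. Hence (10) holds for $m_\sigma$ when $\sigma$ is small. Concavity of $m_\sigma$ and proposition 1 give (iv). ∎

*Proof of theorem 3.* Uniqueness follows from proposition 1 in both cases.

(a) Let $(\theta,\Lambda)$ be a maximizer, and suppose that $\rho=e^\theta<r_-$. Because $G_z(k-1,k)>0$, every increment $\Delta_k\Lambda$ over $(t_{k-1},t_k]$ is positive and finite. For $0\le i<j\le N$, put
$$R_{z,i}=e^{\rho^z\Lambda(t_i)},\qquad W_{z,i}=S_z(t_i)R_{z,i},\qquad c_z(i,j)=c_z(j,i)=\frac{\pi_zG_z(i,j)}{R_{z,j}-R_{z,i}},$$
with $R_{z,N}$ and $W_{z,N}$ defined in the same way. By (3), the derivative $f'_z$ for the interval $(t_i,t_j]$ equals $(W_{z,i}-W_{z,j})/(R_{z,j}-R_{z,i})$. Define
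$$I_z(k)=\sum_{i<k\le j}c_z(i,j)(W_{z,i}-W_{z,j})=\sum_{i<k}(L_zW_z)_i ,$$
where $L_z$ is the Laplacian of $c_z$, as in lemma 2. The first-order conditions are
$$I_0(k)+\rho I_1(k)=0\quad(1\le k\le N),\qquad\sum_{k=1}^NI_1(k)\Delta_k\Lambda\le0 .$$
The inequality holds because $\theta$ is not the right endpoint of $\Theta$. If $k_0$ minimizes $I_1$ over $1,\dots,N$, it follows that $I_1(k_0)\le0$.

For $R_i<R_j<R_k<R_l$, we have
$$(R_k-R_i)(R_l-R_j)=(R_j-R_i)(R_l-R_k)+(R_l-R_i)(R_k-R_j).$$
So $1/(R_{z,j}-R_{z,i})$ satisfies (4), and hence so does $c_z$. The system (4) is unchanged by a cyclic relabelling of the indices. Lemma 2 therefore applies in the order
$$k_0,\ k_0+1,\ \dots,\ N,\ 0,\ \dots,\ k_0-1 .$$
In this order, each partial sum of $L_1W_1$ equals $I_1(k)-I_1(k_0)$ for some $k$, or $-I_1(k_0)$. All of these are non-negative. The partial sums of $L_0(-W_0)$ are $\rho$ times the same numbers.

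The lemma gives $W_{1,k_0}\ge W_{1,k_0-1}$ and $W_{0,k_0}\le W_{0,k_0-1}$. Equivalently,
$$\Delta_{k_0}H_1\le\rho\,\Delta_{k_0}\Lambda\le\rho\,\Delta_{k_0}H_0 .$$
This contradicts $\rho<r_-$. The upper bound follows by exchanging the groups.

(b) Round the Poisson points and the dropout time up to the grid $t_k=k\tau/N$, merging coincident points. The resulting design has the form (5). By (a) and concavity, its profile $m_N$ is non-decreasing on $\Theta$ to the left of $\log r_-$, and non-increasing to the right of $\log r_+$. It suffices to show that $m_N(\theta)\to m(\theta)$ for each $\theta$. Then $m$ has a maximizer in $[\log r_-,\log r_+]$, and the maximizer is unique.

Almost surely, for large $N$ the rounded examinations correspond one-to-one to the original ones and converge to them. Given the examinations, the expected log-likelihood is
$$\sum_{j=1}^{J+1}\{S_z(U_{j-1})-S_z(U_j)\}\log\{Q_z(U_{j-1})-Q_z(U_j)\}, \tag{11}$$
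with $S_z(\infty)=0$.

For a smooth $\tilde\Lambda$ as in the proof of proposition 1, the rounded version of (11) converges to (11). Its absolute value is at most $K(1+J')$, where $J'$ is the total number of Poisson points. Dominated convergence gives $\liminf m_N(\theta)\ge m(\theta)$.

For the reverse inequality, take maximizing functions $\Lambda_N$ that are constant on each $(t_{k-1},t_k]$, so that rounding does not change their values. Every subsequence has a pointwise convergent subsequence. The terms of (11) are non-positive, so Fatou's lemma gives $\limsup m_N(\theta)\le m(\theta)$. ∎

*Proof of proposition 2.* With a common examination law, (11) and the information inequality show that $\mathbb M(0,\cdot)$ is maximized by $\bar\Lambda=-\log(\pi_0S_0+\pi_1S_1)$. Its hazard is a strict convex combination of $\lambda_0$ and $\lambda_1$. If $r_->1$, then (2) and (3) give
$$\frac{\partial\mathbb M}{\partial\theta}(0,\bar\Lambda)=\pi_1E_1\sum_{j\le J}w_j(\Delta_jH_1-\Delta_j\bar\Lambda)>0 .$$
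Thus $m(\epsilon)>m(0)$ for small $\epsilon>0$, and concavity excludes maximizers $\theta\le0$. The other assertion is symmetric. ∎

### Appendix B: Two general lemmas

The first lemma provides one direction of perturbation that works for every sequence of examinations. The use of an explicit auxiliary function to control all such sums is in the spirit of Burkholder (1984). We write $\Delta$ for an increment over an interval, and $x_+=\max(x,0)$.

**Lemma 1**

*Let $\kappa\in\{1,2,4\}$ and $\kappa'>\kappa$. Let $s,A,B$ be finite non-decreasing functions on an interval with left endpoint $0$, all vanishing at $0$. Suppose that $\Delta B\ge\kappa'\Delta A>0$ over every non-degenerate subinterval. Put $Y=B-s$,*
$$\eta=\begin{cases}\min\{s,\ Y_+/(\kappa'-1)\},&\kappa=1,\\[2pt] \min\{\max(A,s/2),\ 2Y_+\},&\kappa=2,\\[2pt] \tfrac12\min\{Y,\ s+A\},&\kappa=4,\end{cases}\qquad \xi=s-\eta .$$
*Let $0=u_0<\cdots<u_k$ be points at which $s$ is strictly increasing, with $k=1$ if $\kappa=1$ and $k\le2$ if $\kappa=2$. With $\Delta_j$ the increment over $(u_{j-1},u_j]$, define $\alpha_j=\Delta_jA/\Delta_js$, $\beta_j=\Delta_jB/\Delta_js$ and*
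$$D^0_j=\sum_{i\le j}(1-\alpha_i)\Delta_i\xi,\qquad D^1_j=\sum_{i\le j}(\beta_i-1)\Delta_i\eta .$$

*(i) For a constant $K$ depending only on $\kappa'$, $\Delta\xi\le K\Delta s$ over every interval, and $|\xi|\le K(s+B)$.*

*(ii) $D^0_j\ge0$ and $D^1_j\ge0$ for $1\le j\le k$.*

*(iii) If all the $D^0_j$ vanish, then $Y>0$ at $u_1,\dots,u_k$. If all the $D^1_j$ vanish, then $Y\le0$ at these points.*

*Proof.* As a function of $(s,A,B)$, $\eta$ is Lipschitz, vanishes at the origin, and is non-decreasing in $A$ and $B$. This gives (i). For the remaining assertions, we repeatedly use the fact that the increment of a minimum or maximum of two functions lies between their two increments.

*The case $\kappa=1$.* Here $\xi,\eta\ge0$. If $\alpha_1\ge1$, then $Y\ge(\kappa'-1)s$ at $u_1$, so $\xi(u_1)=0$. Hence $D^0_1=(1-\alpha_1)\xi(u_1)\ge0$. Equality forces $\xi(u_1)=0$, and so $Y(u_1)>0$. Also, $D^1_1=Y(u_1)\eta(u_1)/s(u_1)$ is positive if $Y(u_1)>0$ and zero otherwise.

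*The case $\kappa=4$.* We have $\xi=\frac12\max(3s-B,\ s-A)$. Therefore
$$\Delta_i\xi\le\tfrac12\max(3-\beta_i,\ 1-\alpha_i)\,\Delta_is,\qquad \Delta_i\eta\ge\tfrac12\min(\beta_i-1,\ 1+\alpha_i)\,\Delta_is .$$
For $\beta>4\alpha>0$,
$$\alpha(3-\beta)=1-\alpha-(1-2\alpha)^2-\alpha(\beta-4\alpha)<1-\alpha,\qquad \alpha(1-\alpha)=1-\alpha-(1-\alpha)^2 .$$
Summing over the intervals gives
$$\sum_{i\le j}\alpha_i\Delta_i\xi\le\tfrac12(s-A)(u_j)\le\xi(u_j).$$
This says that $D^0_j\ge0$. Equality requires $\alpha_i=1$ for all $i\le j$, in which case $A(u_j)=s(u_j)$ and $Y(u_j)>0$.

Similarly, $\beta(\beta-1)=\beta-1+(\beta-1)^2$ and $\beta(1+\alpha)>\beta-1$. Hence
$$\sum_{i\le j}\beta_i\Delta_i\eta\ge\tfrac12Y(u_j)\ge\eta(u_j).$$
This says that $D^1_j\ge0$. Equality requires $\beta_i=1$ for all $i\le j$, in which case $Y(u_j)=0$.

*The case $\kappa=2$.* Write $u=u_1$, $v=u_2$ and $\Delta=\Delta_2$. Put $g=\max(A,s/2)$ and $\gamma=s-g=\min(s-A,\ s/2)$, so that $\gamma\le\xi\le s$.

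At any point where $s>0$,
$$\xi\ \text{ has the same sign as }\ s-A,\qquad (A/s)\,\xi\le\gamma . \tag{12}$$
For the first statement, $A<s$ gives $\xi\ge\gamma>0$, while $A\ge s$ gives $2Y\ge A$ and hence $\xi=s-A$. For the second, put $\alpha=A/s$. If $\alpha\le1/2$, then $\alpha\xi\le s/2=\gamma$. If $\alpha>1/2$, then $\xi\le s\max(1-\alpha,\ 3-4\alpha)$, and both $\alpha(1-\alpha)$ and $\alpha(3-4\alpha)$ are at most $1-\alpha$.

By (12), $D^0_1=(1-\alpha_1)\xi(u)\ge0$, with equality only if $\alpha_1=1$. If $\alpha_2\le1$, then $\Delta\gamma\ge0$, and (12) gives
$$D^0_2=\alpha_2\xi(u)-\alpha_1\xi(u)+(1-\alpha_2)\xi(v)\ge(1-\alpha_2)\Delta\gamma\ge0 .$$

Now let $\alpha_2>1$, so that $\Delta Y>\Delta s$. We must show that $(\alpha_2-1)\Delta\xi\le D^0_1$, and we may assume that $\Delta\xi>0$. If $\alpha_1\ge1/2$, then $g=A$ and $Y\ge0$ at both points. This gives $\Delta\eta\ge\min(\Delta A,2\Delta Y)>\Delta s$, contrary to $\Delta\xi>0$. Hence $\alpha_1<1/2$ and $\xi(v)>\xi(u)\ge s(u)/2$. By (12), $A(v)<s(v)$, which is equivalent to
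$$(\alpha_2-1)\Delta s<(1-\alpha_1)s(u).$$
It therefore suffices to check that $\Delta\xi/\Delta s\le\xi(u)/s(u)$. If $Y(u)\le0$, then $\xi(u)=s(u)$ and $\Delta\eta\ge0$. If $Y(u)>0$, then $\Delta\eta\ge\min(\Delta g,2\Delta Y)\ge\Delta s/2$. The required inequality holds in both cases, so $D^0_2\ge0$.

If $D^0_1=0$, then $A(u)=s(u)$ and $\xi(u)=0$. If also $D^0_2=(1-\alpha_2)\xi(v)=0$, then $A(v)=s(v)$ by (12). Thus $Y>0$ at these points.

Next, $D^1_1=Y(u)\eta(u)/s(u)\ge0$, with equality exactly when $Y(u)\le0$. If $\beta_2\ge1$, then $\Delta\eta\ge0$, so $D^1_2\ge0$. If $\beta_2<1$, we may assume that $\Delta\eta>0$. As $Y$ decreases from $u$ to $v$, this forces $\eta(u)=g(u)$ and $Y(v)>0$. Since $\alpha_2<1/2$, we have $\Delta\eta\le\Delta g\le\Delta s/2$. Therefore
$$(1-\beta_2)\Delta\eta\le\tfrac12\{Y(u)-Y(v)\}\le\tfrac12Y(u)\le Y(u)g(u)/s(u)=D^1_1 ,$$
and again $D^1_2\ge0$.

Finally, if $D^1_1=0$, then $Y(u)\le0$ and $D^1_2=(\beta_2-1)\eta(v)$. This is positive if $Y(v)>0$, which completes (iii). ∎

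The second lemma is a maximum principle for a weighted graph. Related sign conditions on minors arise in the theory of circular planar networks (Curtis *et al.*, 1998). Only inequalities of order two are needed here.

**Lemma 2**

*Let $N\ge2$, and let $c(i,j)=c(j,i)>0$ for distinct $i,j\in\{1,\dots,N\}$. Suppose that $c(i,k)c(j,l)\le c(i,j)c(k,l)$ whenever $i<j<k<l$. Define $(LW)_i=\sum_{j\ne i}c(i,j)(W_i-W_j)$. If $\sum_{i\le j}(LW)_i\ge0$ for every $j<N$, then $W_1\ge W_N$.*

*Proof.* Let $h$ minimize $\frac12h^{\mathrm T}Lh-(h_1-h_N)$ over non-increasing vectors with $h_N=0$. Put $F_j=\sum_{i\le j}(Lh)_i-1$ for $j<N$. Perturbing $h$ by the indicator of $\{1,\dots,j\}$ shows that $F_j\ge0$, with equality if $h_j>h_{j+1}$. In particular, $h$ is not constant.

We show that $F_j\le0$ for $p\le j<q$ on each maximal block $\{p,\dots,q\}$ where $h$ is constant. If $p=1$, then $Lh\ge0$ on the block, so $F_j\le F_q=0$. If $q=N$, then $Lh\le0$ on the block, so $F_j\le F_{p-1}=0$.

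For any other block, write $(Lh)_j=a_j-b_j$, where
$$a_j=\sum_{l>q}c(j,l)(h_p-h_l)>0,\qquad b_j=\sum_{i<p}c(i,j)(h_i-h_p)>0 .$$
The hypothesis gives $a_jb_k\le a_kb_j$ for $p\le j<k\le q$. Thus $Lh$ changes sign at most once on the block, from negative to positive. As $F_{p-1}=F_q=0$, it follows that $F_j\le0$ in between.

Hence every $F_j$ is zero, and $Lh=(1,0,\dots,0,-1)^{\mathrm T}$. By the symmetry of $L$ and summation by parts,
$$W_1-W_N=h^{\mathrm T}LW=\sum_{j<N}(h_j-h_{j+1})\sum_{i\le j}(LW)_i\ge0 .$$
This proves the lemma. ∎
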